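# Extrapolated Refinement: An Accelerated One-Pass Method that Matches ERM with One Gradient per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass stochastic gradient methods match the empirical risk minimizer (ERM) only after a burn-in period that grows with the condition number. Momentum is known to shorten this period for least squares and for smooth, strongly convex losses. Those guarantees do not cover the logistic or quantile losses, and they do not recover the leading constant of ERM. We propose *Extrapolated Refinement*, a method with two components: (i) an extrapolation step that lets a solver of fixed accuracy reach statistical accuracy, and (ii) a momentum solver damped by moving averages on all dyadic time scales. It evaluates one subgradient per sample and needs smoothness only of the population risk. Consider a generalized linear model whose feature covariance $C$ has eigenvalues $h_1\ge\dots\ge h_d$. Under a Lipschitz Hessian condition, the method attains the risk of ERM, with leading constant arbitrarily close to one, after $\tilde O(\sum_i\sqrt{h_i/h_d})$ samples. The model may be misspecified. Without strong convexity, it attains excess risk $O(d/n)+\tilde O((\operatorname{tr}C^{1/2})^2\|w_*\|^2/n^2)$. Memory and time per sample are $\tilde O(d)$.

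## 1 Introduction

One-pass stochastic gradient methods are the standard way to fit a linear predictor when neither the data nor a $d\times d$ matrix can be stored. Their benchmark is ERM, whose excess risk on $n$ samples is asymptotically $\operatorname{tr}(H^{-1}Q)/(2n)$. Here $H$ is the Hessian and $Q$ is the gradient covariance at the minimizer. Averaged SGD meets this benchmark in the limit (Polyak & Juditsky, 1992). The number of samples needed before a method meets it is called the *burn-in*.

Let $h_1\ge\dots\ge h_d$ be the eigenvalues of the feature covariance $C$, and let $\kappa=\operatorname{tr}C/h_d$. For well-specified least squares with sub-Gaussian features, Jain et al. (2018) used momentum to reduce the burn-in from $\kappa$ to $\sqrt{\kappa d}$. They left open whether acceleration extends to misspecified models and other losses. Chen et al. (2026) answered this for smooth, strongly convex losses.

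Three gaps remain. First, their main bound is polynomial in the ratio $\alpha=\sup\ell''/\inf\ell''$. This ratio is infinite for the logistic and Huber losses and undefined for the quantile loss. Second, the accelerated bounds lose the leading constant of ERM, while the variance-reduced methods of Frostig et al. (2015) and Li et al. (2022) keep it at a burn-in of at least $\kappa$. Third, those two methods differentiate each sample at two points. They therefore need smooth individual losses and, as Frostig et al. point out, fall outside the standard first-order oracle model.

We address these gaps for the problem
$$
\min_{w\in\mathbb R^d}F(w),
$$
where $F$ is convex and each query returns one fresh stochastic gradient. The main example is the generalized linear model $F(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$.

Our starting point is the estimator of Adam$^+$ (Liu et al., 2020). Given an estimate $z$ of $\nabla F(w)$, it estimates the gradient at a new point $w^+$ by
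$$
z^+=(1-\beta)z+\beta g(\hat w),\qquad \hat w=(1-1/\beta)\,w+w^+/\beta. \tag{1}
$$
The fresh noise is multiplied by $\beta$, and the first-order bias cancels. We use (1) in reverse: we search for a point $\hat w$ at which $z^+$ vanishes on average, and then recover $w^+$. Every error in that search is also multiplied by $\beta$. Hence the ill-conditioned part of the problem only has to be solved to a fixed accuracy. Table 1 compares the guarantees, and Appendix E discusses further related work.

**Table 1:** One-pass methods for generalized linear models with sub-Gaussian features. "Constant" is the ratio to the asymptotic risk of ERM when $\operatorname{tr}(H^{-1}Q)\asymp d$. Logarithms are omitted. The last row also omits a polynomial in $1/\varepsilon$ and in the constants of Assumption 3, which do not depend on the spectrum of $C$.

| Algorithm | Loss | Use of a sample | Burn-in | Constant |
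|---|---|---|---|---|
| Streaming SVRG (Frostig et al., 2015), ROOT-SGD (Li et al., 2022) | smooth, with a third-order condition | two gradients | at least $\kappa$ | $1+\varepsilon$ |
| Accelerated SGD (Jain et al., 2018) | squared, well specified | one gradient | $\sqrt{\kappa d}$ | $O(1)$ |
| SADA (Chen et al., 2026) | smooth, strongly convex | gradient and features | $\sqrt{\alpha\kappa d}+\alpha^2d$ | $O(\alpha)$, plus a misspecification term |
| This work | convex, with Lipschitz population Hessian | one subgradient | $\sum_i\sqrt{h_i/h_d}\le\sqrt{\kappa d}$ | $1+\varepsilon$ |

This paper makes three contributions.

- We give a first-order method that matches the risk of ERM after an accelerated burn-in, for convex objectives whose Hessian is Lipschitz in an unknown geometry (Theorem 1).
- For generalized linear models, the burn-in is $\tilde O(\sum_i\sqrt{h_i/h_d})$, with no dependence on $\alpha$ (Theorem 2). This answers the question of Jain et al. for losses that are neither smooth nor strongly convex. When $h_i=i^{-2}$, the burn-in is $\tilde O(d)$, against $d^{3/2}$ for the accelerated methods in Table 1.
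- Without strong convexity, we combine an $O(d/n)$ statistical term with an $\tilde O(1/n^2)$ dependence on the initial point (Theorem 3). To our knowledge, such a bound was not available for the logistic or quantile loss.

## 2 Algorithm and Theoretical Analysis

We write $\|v\|_A^2=\langle v,Av\rangle$, and $c$ denotes a universal constant that may change between occurrences. The method is Algorithm 1. Its subroutine, Algorithm 2, approximately solves the equation $\nabla F(\hat w)=b$.

> **Algorithm 1: Extrapolated Refinement**
>
> **Require:** initial point $w_0$, sample size $n$, and the parameters in (2).
>
> 1. Let $\bar z$ be the average of $m$ stochastic gradients at $w_0$. Set $v_0=w_0$.
> 2. For $i=1,\dots,N$, set $v_i=\mathrm{Solve}(v_{i-1},(1-i/N)\bar z)$.
> 3. Set $w^{(0)}=v_N$. For $k=0,\dots,M$, with $\beta_k=2^{-k}$:
>    - Let $z_k$ be the average of $m_k$ stochastic gradients at $w^{(k)}$, where $m_k=4^km$ for $k<M$ and $m_M=n$.
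>    - Set $\hat w^{(k+1)}=\mathrm{Solve}(w^{(k)},(1-1/\beta_k)z_k)$.
>    - Set $w^{(k+1)}=(1-\beta_k)w^{(k)}+\beta_k\hat w^{(k+1)}$.
> 4. Return $w_{\rm out}=w^{(M+1)}$.

> **Algorithm 2: $\mathrm{Solve}(w,b)$**
>
> 1. Set $\hat w_{-1}=\hat w_0=w$, and $\bar q^{\,j}_{-1}=0$ for $j=1,\dots,J$.
> 2. For $t=0,\dots,T-1$:
>    - Query one stochastic gradient and set $q_t=g(\hat w_t)-b$.
>    - Set $\bar q^{\,j}_t=(1-2^{-j})\bar q^{\,j}_{t-1}+2^{-j}q_t$ for $j=1,\dots,J$.
>    - Set $\hat w_{t+1}=2\hat w_t-\hat w_{t-1}-\gamma\big(2q_t-\frac1J\sum_{j}\bar q^{\,j}_t\big)$.
> 3. Return $\hat w_T$.

Step 2 of Algorithm 1 follows a path from $w_0$ to a neighborhood of the minimizer. Step 3 is the refinement. There the vector $q_t$ equals $\beta_k^{-1}[(1-\beta_k)z_k+\beta_kg(\hat w_t)]$, so the solver drives the estimator (1) toward zero. The method stores $O(J)$ vectors and spends $O(dJ)$ operations per query.

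Both components have precedents. The extrapolation in (1) goes back to Wang et al. (2017), and it appears in Arnold et al. (2019) and Cutkosky & Mehta (2020). From Adam$^+$ we take the principle that the error of this estimator can be made to shrink together with the gradient. The moving averages in Algorithm 2 approximate a controller with constant phase lead, a classical design (Bode, 1945; Oustaloup et al., 2000). Yarotsky (2025) used closely related long-memory updates to accelerate SGD on quadratics.

### 2.1 Variance Reduction and Accelerated Burn-in

Let $\mathcal L=\{w:F(w)\le F(w_0)\}$. The assumptions refer to a matrix $\Sigma$ that the algorithm does not know.

**Assumption 1.** $F$ is convex and twice differentiable, with $\nabla^2F\preceq LI$. There are a symmetric matrix $\Sigma$ and constants $\mu,\nu,G>0$ such that:

1. $\nabla^2F(u)\succeq\Sigma\succeq\mu I$ for all $u\in\mathcal L$.
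2. $\|\Sigma^{-1/2}(\nabla^2F(w)-\nabla^2F(w'))\Sigma^{-1/2}\|\le\nu\|w-w'\|_\Sigma$ for all $w,w'$.
3. $\|\nabla F(w_0)\|_{\Sigma^{-1}}\le G$.

Let $\mathcal U$ be the set of points within $\|\cdot\|_\Sigma$-distance $1/\nu$ of $\mathcal L$.

**Assumption 2.** A query at $w$ returns $g(w)=\nabla F(w)+\xi(w)$. The noise is drawn afresh from a centered law that depends only on $w$. For all $w\in\mathcal U$,
$$
\mathbb E\exp\big(\|\xi(w)\|_{\Sigma^{-1}}/\sqrt V\big)\le e,\qquad 
\mathbb E\exp\big(\|\xi(w)\|_{\Sigma^{-1/2}}/\sqrt S\big)\le e.
$$
The constants are normalized so that $V\le S/\sqrt\mu$ and $\nu^2V\ge1$.

**Remark:** The second tail bound implies the first with $V=S/\sqrt\mu$, and $\nu$ can be enlarged, so the normalization can always be arranged. The set $\mathcal L$ is convex and $F$ is strongly convex on it. Hence $\mathcal L$ is compact, and $F$ has a unique minimizer $w_*$. We write $F_*=F(w_*)$ and $H=\nabla^2F(w_*)$.

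The first lemma describes Algorithm 2 along a direction of curvature $a/\gamma$. Define
$$
\Psi(\zeta)=2-\frac1J\sum_{j=1}^J\frac{2^{-j}}{1-(1-2^{-j})\zeta},\qquad
\frac{a\zeta\Psi(\zeta)}{(1-\zeta)^2+a\zeta\Psi(\zeta)}=\sum_{t\ge1}K_t(a)\zeta^t,
$$
and let $R_t(a)=1-\sum_{s=1}^tK_s(a)$.

**Lemma 1.** *There is a universal constant $c_0\ge1$ such that, for all $a\in[4^{-J},1/64]$ and $t\ge1$,*
$$
|K_t(a)|\le c_0\min\Big\{\sqrt a,\ \frac Jt\Big\},\qquad |R_t(a)|\le c_0\min\Big\{1,\ \frac{J}{t\sqrt a}\Big\}.
$$

**Remark:** $R_t$ multiplies the initial error, and its dependence on $\sqrt a$ is the acceleration. $K_t$ multiplies a gradient error made $t$ steps earlier. The bound $J/t$ holds uniformly over the spectrum, so errors due to nonlinearity are amplified only by logarithmic factors.

Fix $n$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With $c_1=1152c_0^3$, set
$$
\begin{gathered}
J=\Big\lceil\log_2\frac{2n}\delta\Big\rceil,\quad \eta=\frac{\varepsilon^{3/2}}{2^{10}J},\quad r=\frac{\eta}{c_1\nu J^2},\quad \frac1{\sqrt\gamma}=8\sqrt L+\frac{c_1J^4S}{\eta^2r^2},\\
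T=\Big\lceil\frac{c_1J}{\eta\sqrt{\gamma\mu}}\Big\rceil,\quad m=\Big\lceil\frac{2^{14}J^2V}{r^2}\Big\rceil,\quad N=\Big\lceil\frac{8G}r\Big\rceil,\quad M=\Big\lfloor\log_4\frac{\varepsilon n}m\Big\rfloor .
\end{gathered}\tag{2}
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $T\le2^J$. Fix a deterministic point $u\in\mathcal L$ and put $A=\nabla^2F(u)$. Consider a call $\mathrm{Solve}(w,b)$ whose arguments may depend on earlier queries. With probability at least $1-Te^{-J}$, the following implication holds. If $\|w-u\|_A\le r$ and $\|b-\nabla F(u)\|_{A^{-1}}\le r$, then*
$$
\big\|\mathrm{Solve}(w,b)-u-A^{-1}(b-\nabla F(u))\big\|_A\le\eta r .
$$

The main theorem involves a burn-in parameter and a local variance:
$$
\mathcal N=(1+\nu G)\frac{\sqrt L+\nu^2S}{\sqrt\mu},\qquad
V_\varepsilon=\sup\Big\{\mathbb E\|\xi(w)\|_{H^{-1}}^2:\ \|w-w_*\|_H\le\frac{\varepsilon^{3/2}}\nu\Big\}.
$$
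Jensen's inequality gives $V_\varepsilon\le V$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge cJ^{17}\varepsilon^{-10}\mathcal N$. Then Algorithm 1 makes at most $(1+\varepsilon)n$ queries. There is an event $\mathcal E$ of probability at least $1-\delta$ on which $F(w_{\rm out})-F_*\le81J^2V/n$, and*
$$
\mathbb E\big[(F(w_{\rm out})-F_*)\mathbf 1_{\mathcal E}\big]\le\frac{V_\varepsilon+7\varepsilon V}{2n}.
$$

**Remarks:**

- The constants $L$ and $\mu$ appear only in the burn-in, and only through their square roots.
- The extrapolation is what separates the burn-in from the statistical term. With $\beta_k=1$, Lemma 2 would have to deliver accuracy $\eta r\approx\sqrt{V/n}$. Its iteration count would then be at least of order $nS/(V\sqrt\mu)$. In Algorithm 1, the accuracy of the solver depends on $n$ only through $J$.
- We have not optimized the powers of $J$ and $\varepsilon$.

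### 2.2 Generalized Linear Models: Fast Rates With and Without Strong Convexity

Let $F(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$ be finite, with $\ell(\cdot,y)$ convex. A query returns $\ell'(\langle x,w\rangle,y)\,x$ for a fresh sample, where $\ell'$ is a fixed choice of subderivative. Take $w_0=0$ and $C=\mathbb E\,xx^\top\succ0$. Let $Q$ be the covariance of $g(w_*)$.

**Assumption 3.** There are constants $B,\rho\ge1$ such that:

1. $\mathbb E\exp(\langle x,v\rangle^2/B^2)\le e$ whenever $\|v\|_C=1$.
2. The conditional loss $\phi_x(a)=\mathbb E[\ell(a,y)\mid x]$ is twice differentiable, and $\phi_x''$ is bounded by $B$ and $B$-Lipschitz.
3. $\nabla^2F(u)\succeq C/\rho$ for all $u\in\mathcal L$.
4. $\mathbb E\exp(\ell'(\langle x,w\rangle,y)^2/B^2)\le e$ for all $w$ within $\|\cdot\|_C$-distance $1$ of $\mathcal L$.

**Remark:** These conditions are invariant under invertible linear maps of $x$, so $B$ and $\rho$ do not depend on the spectrum of $C$. The model need not be well specified. Unlike $\alpha$, the constant $\rho$ concerns only the population Hessian on one sublevel set.

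Put $P=cB^{17}\rho^6J^{17}\varepsilon^{-10}$ for a sufficiently large $c$. The next two theorems run Algorithm 1 with the constants given in (10).

**Theorem 2.** *Let Assumption 3 hold, and let $n\ge P\sum_i\sqrt{h_i/h_d}$. Then Algorithm 1 uses at most $(1+\varepsilon)n$ samples. For an event $\mathcal E$ of probability at least $1-\delta$,*
$$
\mathbb E\big[(F(w_{\rm out})-F_*)\mathbf 1_{\mathcal E}\big]\le\frac{\operatorname{tr}(H^{-1}Q)+c\,\varepsilon B^4\rho d}{2n}.
$$

To remove the dependence on $h_d$, we run the method on $F_\lambda(w)=F(w)+\frac\lambda2\|w\|^2$. Let $d_\lambda=\sum_ih_i/(h_i+\lambda)$.

**Theorem 3.** *Let Assumption 3 hold, and take $\varepsilon=1$. Suppose $0<\lambda\le h_1$ and $n\ge P\sum_i\min\{\sqrt{h_i/\lambda},\,h_i/\lambda\}$. Then Algorithm 1 applied to $F_\lambda$ uses at most $2n$ samples. For an event $\mathcal E$ of probability at least $1-\delta$,*
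$$
\mathbb E\big[(F(w_{\rm out})-F_*)\mathbf 1_{\mathcal E}\big]\le\frac{16B^4\rho\,d_\lambda}{n}+\big(\min F_\lambda-F_*\big).
$$
*In particular, if $n\ge P\operatorname{tr}C^{1/2}/\sqrt{h_1}$, then the choice $\lambda=(P\operatorname{tr}C^{1/2}/n)^2$ gives the bound*
$$
\frac{16B^4\rho\,d}{n}+\frac{P^2(\operatorname{tr}C^{1/2})^2\|w_*\|^2}{2n^2}. \tag{3}
$$

**Remarks:**

- This choice of $\lambda$ uses neither $h_d$ nor $\|w_*\|$.
- We have $(\operatorname{tr}C^{1/2})^2\le d\operatorname{tr}C$. Up to the factors $B$, $\rho$ and $P$, bound (3) therefore extends the least-squares rate of Varre & Flammarion (2022) to general losses.
- For logistic regression with $\|x\|\le R$, the two-step method of Bach & Moulines (2013) has a bound of order $d(1+R\|w_*\|)^4/n$. In (3), $\|w_*\|$ does not enter the $1/n$ term.

## 3 Examples

### 3.1 Logistic and Quantile Regression

**Logistic loss.** Here $|\ell'|\le1$ and $\phi_x''(a)=e^a/(1+e^a)^2$. Conditions 2 and 4 of Assumption 3 thus hold for every label distribution. Suppose that condition 1 holds and that the classes overlap, in the sense that $\mathbb E(-y\langle x,v\rangle)_+\ge\tau\|v\|_C$ for all $v$ and some $\tau>0$.

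Every $u\in\mathcal L$ then satisfies $\tau\|u\|_C\le F(u)\le\log2$. Put $t=6B^3/\tau$. The moment bound (9) gives
$$
\mathbb E\big[\langle x,v\rangle^2\mathbf 1\{|\langle x,u\rangle|>t\}\big]\le\frac{3B^3\|u\|_C\|v\|_C^2}{t}\le\frac{\|v\|_C^2}2 .
$$
Since $\phi_x''(a)\ge e^{-|a|}/4$, condition 3 holds with the dimension-free constant $\rho=8e^{t}$.

For centered Gaussian features, the whitened Hessian has eigenvalues $\mathbb E\phi''(sZ)$ and $\mathbb E[\phi''(sZ)Z^2]$, where $s=\|u\|_C$ and $Z$ is standard normal. Restricting to $|Z|\le1/(1+s)$ bounds both below by $c(1+s)^{-3}$. Hence $\rho=O(\tau^{-3})$, whereas $\alpha=\infty$.

**Quantile loss.** Here $|\ell'|\le1$, and $\phi_x''$ is the conditional density of $y$. Condition 2 asks that this density be bounded and Lipschitz. The individual gradients are discontinuous, which our analysis allows.

### 3.2 Power-Law Spectra

Let $h_i\asymp i^{-p}$ with $p>1$, and treat $B$, $\rho$ and $\varepsilon$ as constants. Then $\kappa\asymp d^p$ and $\sqrt{\kappa d}\asymp d^{(p+1)/2}$, while Theorem 2 needs $\tilde O(d+d^{p/2})$ samples. For $p\le2$, one pass thus matches ERM almost as soon as $d/n$ is small.

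Suppose also that $\min F_\lambda-F_*=O(\lambda^\theta)$ uniformly in $d$, for some $\theta\in(0,1]$. We have $d_\lambda=O(\lambda^{-1/p})$, and the sum in Theorem 3 is $\tilde O(\lambda^{-1/p}+\lambda^{-1/2})$. Taking $\lambda=n^{-p/(p\theta+1)}$ gives the usual nonparametric rate $n^{-p\theta/(p\theta+1)}$ for large $n$, whenever $\theta>1/2-1/p$. For averaged SGD on least squares, Dieuleveut & Bach (2016) obtain this rate in the smaller range $\theta\ge1-1/p$.

## 4 Conclusion

We have used gradients at extrapolated points to turn an accelerated solver of fixed accuracy into a statistically efficient one-pass method. The method needs one subgradient per sample, and it covers losses that are neither smooth nor strongly convex.

The result has limitations. It requires light tails and a Lipschitz population Hessian, which Chen et al. (2026) do not assume. The algorithm needs bounds on several scalar constants, and the logarithmic factors are large. The bounds in expectation exclude an event of probability $\delta$. We have not run experiments, and we do not prove that the burn-in is optimal for general spectra.

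## A Proof of Lemma 1

Write $\theta_j=2^{-j}$ and $p_j=1-\theta_j\ge1/2$. Define
$$
D(\zeta)=\zeta+\zeta^{-1}-2+a\Psi(\zeta),\qquad \mathcal K=\sum_{t\ge1}K_t\zeta^t=\frac{a\Psi}D,\qquad \mathcal R=\sum_{t\ge0}R_t\zeta^t=\frac{1-\mathcal K}{1-\zeta}=\frac{\zeta^{-1}-1}{D}.
$$

**Stability.** For $|\zeta|\le1$ we have $|1-p_j\zeta|\ge\theta_j$, and hence $|\Psi-2|\le1$. Also,
$$
\operatorname{Im}\Psi(\zeta)=-\frac1J\sum_j\frac{\theta_jp_j\operatorname{Im}\zeta}{|1-p_j\zeta|^2}.
$$
We check that $D$ has no zero with $0<|\zeta|\le1$.

- If $\operatorname{Im}\zeta>0$, then $\operatorname{Im}(\zeta+\zeta^{-1})\le0$ and $\operatorname{Im}\Psi<0$. The lower half-disk follows by conjugation.
- If $\zeta\in(0,1]$, then $D\ge a$.
- If $\zeta\in[-1,0)$, then $D\le-4+3a<0$.

Since $\zeta D\to1$ at the origin, $\mathcal K$ and $\mathcal R$ are analytic near the closed unit disk. In particular, $R_t\to0$.

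**Bounds on the circle.** Let $\zeta=e^{i\omega}$ with $\omega\in(0,\pi)$, and let $s=2\sin(\omega/2)\in[2\omega/\pi,\omega]$. Then $D=a\Psi-s^2$, $\mathcal K=1+s^2/D$ and $|1-p_j\zeta|^2=\theta_j^2+p_js^2$. Define
$$
\varphi(\omega)=\frac{2}{\pi}\frac{\operatorname{Im}\mathcal K}{s}=\frac2\pi\,\frac{as\,(-\operatorname{Im}\Psi)}{|D|^2}\ge0,\qquad \mathcal B=\{\omega:a/2\le s^2\le6a\}.
$$
If $s^2<a/2$, then $|D|\ge a-s^2$. If $s^2>6a$, then $|D|\ge s^2-3a$. In both cases $|D|\ge(a+s^2)/3$. Comparing $s$ with $\omega$ and integrating gives
$$
\int_{\mathcal B^c}\frac{as}{|D|^2}\,d\omega\le c,\qquad \int_{\mathcal B^c}\frac{a+s^2}{|D|^2}\,d\omega\le\frac c{\sqrt a}. \tag{4}
$$

On $\mathcal B$ we have $2^{-J-1}\le s\le1/2$, so some $j$ satisfies $s\le\theta_j\le2s$. Moreover $\cos(\omega/2)\ge1/2$, and so $\sin\omega\ge s/2$. Keeping only this $j$,
$$
-\operatorname{Im}\Psi\ge\frac1J\cdot\frac{s\cdot\frac12\cdot\frac s2}{5s^2}=\frac1{20J}.
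$$
Therefore $as/|D|^2\le10\pi J\varphi$ on $\mathcal B$.

**Uniform bounds.** The coefficients $K_t$ are real, so $K_t=\int_0^\pi\varphi\,s\sin(t\omega)\,d\omega$. We claim that
$$
R_t=\int_0^\pi\varphi\cos\big((t+\tfrac12)\omega\big)\,d\omega .
$$
The two sides have the same increments, because $s\sin(t\omega)=\cos((t-\frac12)\omega)-\cos((t+\frac12)\omega)$. Both tend to zero, the right side by the Riemann–Lebesgue lemma. This proves the claim.

At $t=0$ it gives $\int_0^\pi\varphi\cos(\omega/2)\,d\omega=1$, so $\int_{\mathcal B}\varphi\le2$. Combining this with (4) and $|\operatorname{Im}\Psi|\le1$,
$$
|R_t|\le\int_0^\pi\varphi\,d\omega\le c,\qquad |K_t|\le\int_0^\pi s\varphi\,d\omega\le c\sqrt a .
$$

**Decay.** On $\mathcal B$ we have $a+s^2\le7\sqrt2\,as/\sqrt a$. The bounds on $\mathcal B$ and (4) thus give
$$
\int_0^\pi\frac{as}{|D|^2}\,d\omega\le cJ,\qquad\int_0^\pi\frac{a+s^2}{|D|^2}\,d\omega\le\frac{cJ}{\sqrt a}. \tag{5}
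$$
Let primes denote derivatives in $\omega$. We have $|(s^2)'|\le2s$ and $|\Psi'|\le\max_j\theta_jp_j/(\theta_j^2+p_js^2)\le1/(2s)$. Using also $|D|\le3(a+s^2)$,
$$
|\mathcal K'|=\frac{a\,|(s^2)'\Psi-s^2\Psi'|}{|D|^2}\le\frac{7as}{|D|^2},\qquad |\mathcal R'|\le\frac1{|D|}+\frac{s|D'|}{|D|^2}\le\frac{5(a+s^2)}{|D|^2}.
$$
Integration by parts over the circle and conjugate symmetry give $t|K_t|\le\frac1\pi\int_0^\pi|\mathcal K'|$ and $t|R_t|\le\frac1\pi\int_0^\pi|\mathcal R'|$. Applying (5) completes the proof. ∎

## B Proof of Lemma 2

We use the following form of Pinelis (1994, Theorem 3.3). Let $X_i$ be martingale differences in a Euclidean space, and let $\mathbb E_{i-1}$ denote conditional expectation given the past. If $\sum_i\mathbb E_{i-1}\|X_i\|^k\le\frac{k!}2v\,\Gamma^{k-2}$ almost surely for all $k\ge2$, then
$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2\Gamma t}\Big).
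$$

**Lemma 3.** *Let $X_i$ be martingale differences with $\mathbb E_{i-1}\exp(\|X_i\|/\sigma_i)\le e$ for deterministic $\sigma_i$, and let $\bar\sigma^2=\sum_i\sigma_i^2$. Then $\|\sum_iX_i\|\le8J\bar\sigma$ with probability at least $1-e^{-J}$.*

*Proof.* We have $\mathbb E_{i-1}\|X_i\|^k\le e\,k!\,\sigma_i^k$, so we may take $v=2e\bar\sigma^2$ and $\Gamma=\bar\sigma$. The failure probability is at most $2\exp(-64J^2/(4e+16J))\le2e^{-2J}\le e^{-J}$. ∎

*Proof of Lemma 2.* Let $E_u(w)=\nabla F(w)-\nabla F(u)-A(w-u)$. Assumption 1 and $A\succeq\Sigma$ give
$$
\|E_u(w)\|_{A^{-1}}\le\tfrac\nu2\|w-u\|_A^2. \tag{6}
$$
Put $w^\sharp=u+A^{-1}(b-\nabla F(u))$, and let $\xi_t$ be the noise of query $t$. Then $q_t=A(\hat w_t-w)+f_t$, where
$$
f_t=A(w-w^\sharp)+E_u(\hat w_t)+\xi_t .
$$
Consider the formal power series $W=\sum_t(\hat w_t-w)\zeta^t$ and $f=\sum_tf_t\zeta^t$. Up to order $T$, Algorithm 2 reads $(1-\zeta)^2W=-\gamma\zeta\Psi\,(AW+f)$. Solving in the eigenbasis of $A$ gives
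$$
\hat w_t-w^\sharp=R_t(\gamma A)(w-w^\sharp)-\sum_{s=1}^tK_s(\gamma A)A^{-1}\big(E_u(\hat w_{t-s})+\xi_{t-s}\big). \tag{7}
$$
Lemma 1 applies to every eigenvalue of $\gamma A$, because $\gamma L\le1/64$ and $(\gamma\mu)^{-1/2}\le T\le2^J$. Note also that $\sum_{s\le T}1/s\le2J$.

**Noise.** Let $\tilde\xi_t=\xi_t\mathbf 1\{\hat w_t\in\mathcal U\}$, which is a martingale difference sequence. Multiplying the two bounds on $K_s$ gives $K_s(a)^2\le c_0^2J\sqrt a/s$. The square root is operator monotone, so $A^{-1/2}\preceq\Sigma^{-1/2}$. Hence, for every vector $\xi$,
$$
\|K_s(\gamma A)A^{-1}\xi\|_A^2\le\frac{c_0^2J\sqrt\gamma}{s}\,\|\xi\|^2_{\Sigma^{-1/2}} .
$$
Apply Lemma 3 for each $t\le T$. With probability at least $1-Te^{-J}$, all these $t$ satisfy
$$
\Big\|\sum_{s=1}^tK_s(\gamma A)A^{-1}\tilde\xi_{t-s}\Big\|_A\le8J\sqrt{2c_0^2J^2\sqrt\gamma\,S}\le\frac{\eta r}3 .
$$

**Nonlinearity.** Work on this event and assume the two hypotheses of the implication. Then $\|w^\sharp-u\|_A\le r$ and $\|w-w^\sharp\|_A\le2r$.

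We show by induction that $\|\hat w_t-u\|_A\le4c_0r$. This holds at $t=0$. Suppose it holds before time $t$. Since $4c_0r\le1/\nu$, all earlier query points lie in $\mathcal U$, so $\tilde\xi$ and $\xi$ agree before time $t$. By (6) and Lemma 1, the terms of (7) that involve $E_u$ have total $A$-norm at most
$$
2c_0J^2\cdot\frac\nu2(4c_0r)^2=\frac{16c_0^3}{c_1}\eta r\le\frac{\eta r}3 .
$$
Therefore
$$
\|\hat w_t-w^\sharp\|_A\le2r\,\|R_t(\gamma A)\|+\tfrac23\eta r .
$$
This gives $\|\hat w_t-u\|_A\le r+2c_0r+r\le4c_0r$ and closes the induction. At $t=T$, the first term on the right is at most $2rc_0J/(T\sqrt{\gamma\mu})\le\eta r/3$. ∎

## C Proof of Theorem 1

**Number of queries.** From (2) and $L\ge\mu$,
$$
T\le cJ^9\eta^{-5}\,\frac{\sqrt L+\nu^2S}{\sqrt\mu},\qquad N+M+1\le c(1+\nu G)J^2\eta^{-1}.
$$
The calls to Solve thus use at most $cJ^{17}\varepsilon^{-9}\mathcal N$ queries. Since $r^2\le\nu^{-2}\le V\le S/\sqrt\mu$, we also have
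$$
m\le2^{15}J^2V/r^2\le cJ^8\varepsilon^{-3}\mathcal N .
$$
By the hypothesis on $n$, each of these two counts is at most $\varepsilon n/3$. In particular, $M\ge0$ and $T\le n\le2^J$. Finally, $\sum_{k<M}m_k\le4^Mm/3\le\varepsilon n/3$. With the last batch, the total is at most $(1+\varepsilon)n$.

**The path.** Let $g_0=\nabla F(w_0)$ and $s\in[0,1)$. By convexity,
$$
F(w)-F(w_0)-s\langle g_0,w-w_0\rangle\ge(1-s)\big(F(w)-F(w_0)\big).
$$
The left side vanishes at $w_0$ and is positive outside the compact set $\mathcal L$. It therefore has a global minimizer in $\mathcal L$. This yields deterministic points $u_0=w_0,u_1,\dots,u_N=w_*$ in $\mathcal L$ with $\nabla F(u_i)=(1-i/N)g_0$.

Let $A_i=\nabla^2F(u_i)$, and let $\bar A_i\succeq\Sigma$ be the average Hessian on the segment $[u_{i-1},u_i]$. Then $\bar A_i(u_i-u_{i-1})=-g_0/N$, so
$$
\|u_i-u_{i-1}\|_\Sigma\le\|u_i-u_{i-1}\|_{\bar A_i}\le G/N\le r/8 .
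$$
As $\nu r\le1$, Assumption 1 gives $A_i\preceq2A_{i-1}$ and $A_i\preceq2\bar A_i$.

**The event.** Let $\mathcal E$ be the intersection of the following events.

- The event of Lemma 2 for each call to Solve, with $u=u_i$ in step 2 and $u=w_*$ in step 3.
- For each batch, of size $m'$ say, the event that its query point lies outside $\mathcal U$ or its mean noise has $\Sigma^{-1}$-norm at most $8J\sqrt{V/m'}$.

By Lemmas 2 and 3, the failure probability is at most $e^{-J}$ times the number of queries. This is at most $2ne^{-J}\le\delta$. We work on $\mathcal E$ until the last step, and we note that $8J\sqrt{V/m}\le r/16$.

**Path following.** We claim that $\|v_i-u_i\|_{A_i}\le r/4$. This is true for $i=0$. If it holds for $i-1$, then
$$
\|v_{i-1}-u_i\|_{A_i}\le\sqrt2\,(r/4+r/8)\le r,\qquad \|(1-i/N)\bar z-\nabla F(u_i)\|_{A_i^{-1}}\le r/16 .
$$
Lemma 2 then gives $\|v_i-u_i\|_{A_i}\le r/16+\eta r\le r/4$.

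**Refinement.** Let $e_k=w^{(k)}-w_*$. We claim that $\|e_k\|_H\le2^{-k}r/4$ for $0\le k\le M+1$. The case $k=0$ was just proved.

Assume the claim for some $k\le M$, and write $\beta=\beta_k$. Then $w^{(k)}\in\mathcal U$ and
$$
z_k=He_k+E_{w_*}(w^{(k)})+\bar\xi_k,
$$
where $\bar\xi_k$ is the mean noise of the batch. Since $m_k\ge4^km$, we have $\|\bar\xi_k\|_{H^{-1}}\le\beta r/16$. By (6) and $\nu r\le\eta$, we have $\|E_{w_*}(w^{(k)})\|_{H^{-1}}\le\eta\beta r$. Hence $\|z_k\|_{H^{-1}}\le\beta r$, and the target $(1-1/\beta)z_k$ has $H^{-1}$-norm at most $r$. Lemma 2 gives
$$
\hat w^{(k+1)}-w_*=(1-1/\beta)H^{-1}z_k+\Delta_k,\qquad\|\Delta_k\|_H\le\eta r .
$$
When we form $w^{(k+1)}$, the linear term in $e_k$ cancels:
$$
e_{k+1}=(1-\beta)(e_k-H^{-1}z_k)+\beta\Delta_k=-(1-\beta)H^{-1}\big(E_{w_*}(w^{(k)})+\bar\xi_k\big)+\beta\Delta_k .
$$
Therefore
$$
\|e_{k+1}\|_H\le\|\bar\xi_k\|_{H^{-1}}+2\eta\beta_kr\le\beta_kr/8, \tag{8}
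$$
which proves the claim.

**The last stage.** By the definition of $M$,
$$
\beta_M^2r^2\le\frac{4mr^2}{\varepsilon n}\le\frac{2^{17}J^2V}{\varepsilon n}.
$$
Thus (8) gives $\|e_{M+1}\|_H\le\|\bar\xi_M\|_{H^{-1}}+\varepsilon\sqrt{V/n}$. Taylor's formula and $\nu\|e_{M+1}\|_H\le\varepsilon$ yield
$$
F(w_{\rm out})-F_*\le\frac{1+\varepsilon}2\Big(\|\bar\xi_M\|_{H^{-1}}+\varepsilon\sqrt{V/n}\Big)^2 .
$$
On $\mathcal E$, the right side is at most $(8J+1)^2V/n\le81J^2V/n$.

The event $\mathcal E$ is contained in $\{\|e_M\|_H\le\varepsilon^{3/2}/\nu\}$, which is determined before the last batch is drawn. Consequently $\mathbb E[\|\bar\xi_M\|_{H^{-1}}^2\mathbf 1_{\mathcal E}]\le V_\varepsilon/n$. By Minkowski's inequality and $V_\varepsilon\le V$,
$$
\mathbb E\big[(F(w_{\rm out})-F_*)\mathbf 1_{\mathcal E}\big]\le\frac{(1+\varepsilon)(V_\varepsilon+3\varepsilon V)}{2n}\le\frac{V_\varepsilon+7\varepsilon V}{2n}.\qquad∎
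$$

## D Proofs of Theorems 2 and 3

We first verify Assumptions 1 and 2 for $F_\lambda$, where $0\le\lambda\le h_1$. Condition 1 of Assumption 3 gives $\mathbb E\langle x,v\rangle^4\le4B^4\|v\|_C^4$. By Hölder's inequality,
$$
\mathbb E\big[|\langle x,u\rangle|\,\langle x,v\rangle^2\big]\le3B^3\|u\|_C\|v\|_C^2. \tag{9}
$$
Let $\mu_0=h_d$ if $\lambda=0$, and $\mu_0=\lambda$ otherwise. Take $\Sigma=(C+\lambda I)/\rho$ and
$$
\begin{gathered}
\mu=\mu_0/\rho,\qquad L=2Bh_1,\qquad \nu=3B^4\rho^{3/2},\qquad G=B\sqrt\rho,\\
V=4B^4\rho\,d_\lambda,\qquad S=4B^4\sqrt\rho\sum_i\frac{h_i}{\sqrt{h_i+\lambda}}.
\end{gathered}\tag{10}
$$

**Assumption 1.** We have $\nabla^2F(w)=\mathbb E[\phi_x''(\langle x,w\rangle)xx^\top]\preceq BC$, which justifies $L$. The initial sublevel set of $F_\lambda$ is contained in $\mathcal L$, which gives part 1. Part 2 follows from (9) and $C\preceq\rho\Sigma$. For part 3, condition 4 and the Cauchy–Schwarz inequality give $\langle\nabla F(0),v\rangle\le B\|v\|_C$.

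**Assumption 2.** The quantity $\mathbb E[\ell'(a,y)\mid x]$ is a subgradient of $\phi_x$ at $a$, so it equals $\phi_x'(a)$. The oracle is therefore unbiased. Since $\nu\ge\sqrt\rho$, condition 4 holds throughout $\mathcal U$.

Let $\Lambda$ be $\Sigma^{-1}$ or $\Sigma^{-1/2}$, and let $t=\operatorname{tr}(\Lambda C)$. In the eigenbasis of $C$, the ratio $\|x\|_\Lambda^2/t$ is a convex combination of the variables $x_i^2/h_i$. Jensen's inequality gives $\mathbb E\exp(\|x\|_\Lambda^2/(B^2t))\le e$. Moreover,
$$
\frac{\|\ell'x\|_\Lambda}{B^2\sqrt t}\le\frac{(\ell')^2}{2B^2}+\frac{\|x\|_\Lambda^2}{2B^2t}.
$$
By the Cauchy–Schwarz inequality, the left side has exponential moment at most $e$, and hence mean at most $1$. Since $\|\xi\|_\Lambda\le\|\ell'x\|_\Lambda+\mathbb E\|\ell'x\|_\Lambda$, we obtain $\mathbb E\exp(\|\xi\|_\Lambda/(2B^2\sqrt t))\le e$. These are the two tail bounds.

The normalization holds because $d_\lambda\ge1/2$ and $\mu_0\le h_i+\lambda$. We also have $\sqrt L\le\nu^2S$ and $\nu G\ge1$. Therefore
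$$
\mathcal N\le432\,B^{17}\rho^6\sum_i\frac{h_i}{\sqrt{(h_i+\lambda)\mu_0}}. \tag{11}
$$

*Proof of Theorem 2.* Take $\lambda=0$. By (11), Theorem 1 applies, and $V=4B^4\rho d$. It remains to bound $V_\varepsilon$.

Let $\|w-w_*\|_H\le\varepsilon^{3/2}/\nu$, so that $\|w-w_*\|_C\le\varepsilon^{3/2}$. Write $\ell'_w=\ell'(\langle x,w\rangle,y)$, and put
$$
Z=|\ell'_w-\ell'_{w_*}|,\qquad Y=|\ell'_w|+|\ell'_{w_*}|\ge Z .
$$
By monotonicity of $\ell'$, the difference $\ell'_w-\ell'_{w_*}$ does not change sign once $x$ is fixed. Hence
$$
\mathbb EZ=\mathbb E\big|\phi_x'(\langle x,w\rangle)-\phi_x'(\langle x,w_*\rangle)\big|\le B\varepsilon^{3/2}.
$$
Using $H^{-1}\preceq\rho C^{-1}$, Hölder's inequality and the sub-Gaussian bounds above,
$$
\mathbb E\|g(w)\|_{H^{-1}}^2-\operatorname{tr}(H^{-1}Q)\le\rho\,\mathbb E\big[ZY\|x\|_{C^{-1}}^2\big]\le\rho\,(\mathbb EZ)^{2/3}\big(\mathbb E\,Y^4\|x\|_{C^{-1}}^6\big)^{1/3}\le c\,\varepsilon B^4\rho d .
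$$
Since $\mathbb E\|\xi(w)\|_{H^{-1}}^2\le\mathbb E\|g(w)\|_{H^{-1}}^2$, we conclude that $V_\varepsilon\le\operatorname{tr}(H^{-1}Q)+c\,\varepsilon B^4\rho d$. ∎

*Proof of Theorem 3.* For $\lambda>0$, each summand in (11) is at most $\min\{\sqrt{h_i/\lambda},h_i/\lambda\}$. Theorem 1 therefore applies to $F_\lambda$ with $\varepsilon=1$, and it gives
$$
\mathbb E\big[(F_\lambda(w_{\rm out})-\min F_\lambda)\mathbf 1_{\mathcal E}\big]\le\frac{4V}n=\frac{16B^4\rho\,d_\lambda}n .
$$
The first bound follows from $F\le F_\lambda$.

For the stated choice of $\lambda$, we have $\lambda\le h_1$ and $P\sum_i\sqrt{h_i/\lambda}=n$. Bound (3) then follows from $d_\lambda\le d$ and $\min F_\lambda-F_*\le\lambda\|w_*\|^2/2$. ∎

## E Related Work

**Efficient One-Pass Estimation.** For logistic regression, Bach (2014) proved a $1/n$ bound for averaged SGD that scales with the inverse of the smallest Hessian eigenvalue. Bach & Moulines (2013) removed that dependence by using second derivatives of the loss. Frostig et al. (2015), Li et al. (2022) and Jiang & Pananjady (2026) obtain instance-dependent bounds through variance reduction. These analyses rely on regularity of the sample gradients as functions of $w$, which Assumption 2 does not require.

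**Accelerated Stochastic Methods.** For least squares, acceleration is analyzed by Dieuleveut et al. (2017), Jain et al. (2018) and Varre & Flammarion (2022). Yarotsky (2025) treats quadratics with power-law spectra using long memory, and Lucas et al. (2019) combine several momentum buffers to damp oscillations. Lemma 1 supplies the bound, uniform over the spectrum, that lets such an update tolerate a nonlinear gradient. The closest work is Chen et al. (2026), who solve proximal subproblems in the geometry of $C$ using the observed features. Their results need no third-order condition and give linear convergence on noiseless problems, so ours do not subsume them.

**Extrapolation and Refinement.** Wang et al. (2017) used extrapolated queries for compositional problems, and Arnold et al. (2019) used them to transport past gradients. Cutkosky & Mehta (2020) and Liu et al. (2020) applied them to finding stationary points of nonconvex functions. Our outer loop resembles iterative refinement for linear systems (Wilkinson, 1963). Its last stage approximates a one-step Newton estimator (van der Vaart, 1998), with the extrapolation in (1) replacing access to a Hessian.
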